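# CONVERSE DUALITY AT NONISOLATED STATIONARY POINTS OF THE LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian's converse duality theorem uses strict convexity to show that if $(x^0,u^0)$ solves the Wolfe dual of a nonlinear program, then $x^0$ solves the program. We reach the same conclusion without convexity or uniqueness when the Lagrangian at $u^0$ is real analytic, is minimized at $x^0$, and the connected component of its minimizers through $x^0$ is compact. More generally, consider a continuously differentiable program and a compact component of stationary points of the Lagrangian that has constant index and is an analytic set or a manifold without boundary. If the dual is locally solved along this component, then all its points are Kuhn–Tucker points. For polynomial Lagrangians of constant index, compactness is also necessary for this implication to hold for every program.

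**Introduction.** Wolfe [20] showed how a solution of a differentiable convex program yields a solution of a dual program. A converse theorem starts from a dual solution $(x^0,u^0)$ and asks whether $x^0$ itself solves the original program. Mangasarian [14] answered affirmatively when the objective is strictly convex near $x^0$, or a constraint with a positive multiplier is strictly concave there.

The theorem associated with Hanson [9] and Huard [10] assumes instead that the Hessian of the Lagrangian is nonsingular. It has a Fritz John proof [5], a version for pseudoconvex objectives [15], and a local version for nonconvex programs [7]. For convex programs, the work of Mangasarian and Ponstein [16] and Geoffrion [8] reduces the requirement to uniqueness of the minimizer of the Lagrangian. Each of these hypotheses makes $x^0$ an isolated stationary point. Without isolation, the classical theorems, such as Dorn's for quadratic programs [6], produce some primal solution, which need not be $x^0$.

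We show that isolation can be replaced by the requirement that the stationary set be compact and have no boundary. The second condition is automatic for an analytic Lagrangian, because a real analytic set carries a fundamental cycle modulo 2 [1], [19]. The set may be singular and the Hessian may degenerate to any order. The theorem contains the strict convexity theorem of [14] and the nonsingular Hessian theorem.

The proof combines a quadratic penalty with the linking and deformation arguments of critical point theory [4], and with Łojasiewicz's estimate for the length of gradient trajectories [12]. Our notion of constant index is modelled on Kirwan's minimally degenerate functions [11]. Persistence of critical points near a compact *nondegenerate* critical manifold is classical; see Ortega and Ureña [17] for $C^1$ perturbations and the history. A related obstruction, the noncontractibility of closed manifolds, is applied to sets of minimizers in [3]. To our knowledge, converse duality has not previously been established along degenerate or singular stationary sets of positive dimension.

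Vectors are columns, a prime denotes transposition, and $\nabla$ is the gradient in $x$. Homology is singular homology with coefficients modulo 2, and $|c|$ is the support of a chain $c$. An *analytic set* is a set that, near each of its points, is the zero set of a real analytic function.

**The Primal and Dual Problems.** Let $X\subset\mathbb R^n$ be open, and let $\varphi$ and $g=(g_1,\dots,g_m)'$ be continuously differentiable on $X$. The primal problem is

$$\text{Minimize } \varphi(x)\quad\text{subject to } g(x)\ge 0, \tag{1}$$

and Wolfe's dual is

$$\text{Maximize } \psi(x,u)\equiv\varphi(x)-u'g(x)\quad\text{subject to } \nabla\psi(x,u)=0,\ \ u\ge0. \tag{2}$$

Fix a pair $(x^0,u^0)$ feasible for (2), and put

$$f(x)=\psi(x,u^0)-\psi(x^0,u^0),\qquad S=\{x\in X: f(x)=0,\ \nabla f(x)=0\}.$$

Let $K$ be the connected component of $S$ containing $x^0$. It is closed in $X$. All the pairs $(y,u^0)$ with $y\in K$ are dual feasible and have the same value. Such a pair satisfies the Kuhn–Tucker conditions exactly when

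$$g(y)\ge0,\qquad {u^0}'g(y)=0. \tag{3}$$

Call $h=-w'g$ a *violation function* if $u^0+tw\ge0$ for all small $t>0$. Examples are $-g_i$ for any $i$, and $g_i$ when $u_i^0>0$. Thus (3) fails if and only if $h(y)>0$ for some violation function. Also

$$\psi(x,u^0+tw)-\psi(x^0,u^0)=f(x)+th(x). \tag{4}$$

We say that $f$ has *constant index* $k$ along $K$ in the following circumstances.

- For $k=0$: every point of $K$ has a neighborhood in which $f>0$ off $K$.
- For $k\ge1$: $f$ is $C^2$ near $K$, and its Hessian has exactly $k$ negative eigenvalues at each point of $K$. Moreover, near each of its points, $K$ lies in a $C^1$ submanifold $\Sigma$ of codimension $k$ with $f>0$ on $\Sigma\setminus K$.

When $k=0$ we let $\Sigma$ denote the neighborhood in the definition. The index is constant in each of the following cases.

(a) *The point $x^0$ is a strict local minimizer of $f$.* Here $K=\{x^0\}$ and $k=0$.

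(b) *The function $f$ is analytic and every point of $K$ is a local minimizer*, as happens when $x^0$ is a global minimizer. The zeros of $f$ near $K$ then belong to $S$. Since analytic sets are locally connected, those close enough belong to $K$. So $k=0$.

(c) *The function $f$ is $C^2$, and $K$ is a $C^1$ submanifold whose tangent spaces are the kernels of the Hessian.* Near $p\in K$, take for $\Sigma$ the points $y+z$ with $y\in K$ and $z$ a small vector in the span of the eigenvectors with positive eigenvalues at $p$. A nonsingular Hessian at $x^0$ is the special case $K=\{x^0\}$.

**The Converse Duality Theorem.** *Suppose that $(y,u^0)$ is a local solution of (2) for every $y\in K$, as it is whenever $(x^0,u^0)$ solves (2). Suppose that $f$ has constant index $k$ along $K$.*

**(A)** *If $K$ is compact, and is an analytic set or a $C^1$ submanifold without boundary, then (3) holds at every point of $K$.*

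**(B)** *If $f$ is real analytic near $K$ and $h$ is a violation function with $h(x^0)>0$, then the connected component through $x^0$ of $\{y\in K:h(y)\ge h(x^0)\}$ is not compact.*

**(C)** *If (3) holds at $x^0$, then $\varphi(x^0)=\psi(x^0,u^0)$, and $x^0$ is a local solution of (1) when $k=0$. It is a global solution if it minimizes $\psi(\cdot,u^0)$ on $X$, or if $X$ is convex, $\varphi$ is pseudoconvex and the $g_i$ are quasiconcave.*

Case (b) gives the following.

**Corollary.** *Let $(x^0,u^0)$ solve (2). Suppose that $\psi(\cdot,u^0)$ is real analytic and attains its minimum over $X$ at $x^0$. If the connected component of its minimizers through $x^0$ is compact, then $x^0$ solves (1) and the two extrema are equal.*

Under the strict convexity hypotheses of [14], $x^0$ is the only minimizer of $f$. That theorem therefore follows from (a), (A) and (C), with no use of second derivatives. The nonsingular Hessian theorem follows from (c), (A) and (C). For an analytic Lagrangian of constant index on $\mathbb R^n$, part (B) says that a dual solution violating (3) lies on an unbounded connected set of dual solutions, all violating the same condition at least as much.

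*Proof of the theorem.* If (3) holds at $x^0$, then $\varphi(x^0)=\psi(x^0,u^0)$. Every primal feasible $x$ with $f(x)\ge0$ then satisfies

$$\varphi(x)\ge\psi(x,u^0)\ge\psi(x^0,u^0)=\varphi(x^0).$$

This proves (C), apart from its last alternative, which is the sufficiency of the Kuhn–Tucker conditions for such programs [15, Chapter 10].

We prove (A) and (B) together, by contradiction. In (A), any point of $K$ can take the role of $x^0$. So in both cases we may assume that $h(x^0)>0$ for some violation function $h$. In (A), put $C=K$. In (B), let $C$ be the component in the statement, and suppose that it is compact.

*Step 1. Isolation of $K$.* There is an open set $N$ with $K\subset N\subset X$ and $S\cap N=K$. For $k=0$ this is immediate.

For $k\ge1$, let $E_p$ be the span of the eigenvectors of the Hessian at $p\in K$ with negative eigenvalues. Since $f\ge0$ on $\Sigma$, Taylor's formula shows that the Hessian is positive semidefinite on $T_p\Sigma$. Hence

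$$\mathbb R^n=T_p\Sigma\oplus E_p. \tag{5}$$

A point $x\in S$ near $p$ can therefore be written as $y+z$, with $y\in\Sigma$ near $p$ and $z\in E_p$ small. If $z\neq0$, then $f$ is strictly concave on the segment from $x$ to $y$ and stationary at $x$. This gives $f(y)<0$, which is impossible. So $x\in\Sigma$ and $f(x)=0$, whence $x\in K$.

In (B) we also take $N$ so small that $f$ is analytic on $N$. Then $K$ is an analytic set, being the zero set of $f^2+|\nabla f|^2$ in $N$.

*Step 2. Localization.* By (4), local dual optimality and the compactness of $C$, there are an open set $O\supset C$ and a number $t_0>0$ such that

$$x\in O,\quad 0\le t\le t_0,\quad \nabla f(x)+t\nabla h(x)=0\quad\Longrightarrow\quad f(x)+th(x)\le0. \tag{6}$$

We choose a bounded open set $V\supset C$ with $\overline V\subset O\cap N$, and a number $a$, so that

$$0<a<h(x^0),\qquad h<a\ \text{ on } K\cap\partial V. \tag{7}$$

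In (A), the set $K\cap\partial V$ is empty and any $a\in(0,h(x^0))$ will do.

In (B), the set $L=\{y\in K:h(y)\ge h(x^0)\}$ is locally compact. Its compact component $C$ therefore has arbitrarily small neighborhoods in $L$ that are both compact and relatively open. Take for $V$ a thin open neighborhood of one of them, so that $L\cap\partial V$ is empty. Then $h<h(x^0)$ on the compact set $K\cap\partial V$, and $a$ can be chosen.

The set $K_a=\{y\in K\cap\overline V:h(y)\ge a\}$ is compact and lies in $V$. Choose a smooth function $\chi$ with values in $[0,1]$, with compact support $T\subset V$, and equal to 1 on an open set $O_1\supset K_a$. Define

$$P=\chi\cdot\max(h-a,0)^2,\qquad M=\max P,\qquad U=\{y\in K\cap V:h(y)>a\}.$$

Then $P$ is $C^1$, and $U$ is a nonempty relatively open subset of $K$. Let $d=\dim U$.

*Step 3. A cycle in $U$.* We claim that there is a point $p\in U$ with two properties:

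1. Near $p$, the set $K$ is a $C^1$ submanifold of dimension $d$.
2. For each compact $D\subset U$ containing $p$, some class in $H_d(U,U\setminus D)$ has nonzero image in $H_d(U,U\setminus\{p\})$.

If $K$ is a manifold without boundary, take any $p\in U$ and the mod 2 orientation class along $D$.

If $K$ is an analytic set, so is $U$, and we use two published facts. First, $U$ has a locally finite triangulation whose open simplices are analytic submanifolds [13]. Second, each $(d-1)$-simplex is a face of an even number of $d$-simplices [1], [19]. Take $p$ in an open $d$-simplex. The sum of the finitely many $d$-simplices that meet $D$ has its boundary in $U\setminus D$, and represents the required class.

Put

$$\alpha=P(p)>0,\qquad D=\{y\in U:P(y)\ge\alpha/4\}.$$

This set is compact, because $P=\max(h-a,0)^2$ on $K\cap\overline V$ and (7) holds.

*Step 4. A chain linked with a sphere.* Choose $C^1$ coordinates $(\xi,\eta,\zeta)\in\mathbb R^d\times\mathbb R^{n-d-k}\times\mathbb R^k$, centered at $p$, in which

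$$\Sigma=\{\zeta=0\},\qquad K=\{\eta=0,\ \zeta=0\}.$$

For small $\rho>0$ put

$$Q=\{\xi=0,\ \zeta=0,\ |\eta|\le\rho\},\qquad \partial Q=\{\xi=0,\ \zeta=0,\ |\eta|=\rho\}.$$

The sphere $\partial Q$ is empty if $n=d+k$. We have $f>0$ on $Q\setminus\{p\}$, and we may assume that $P>3\alpha/4$ on $Q$.

Write $j=d+k$ and $\pi=(\xi,\zeta)$. Excision to the cylinder $\{|\xi|,|\eta|,|\zeta|<\rho\}$, followed by $\pi$, gives

$$H_j(\mathbb R^n\setminus\partial Q,\ \mathbb R^n\setminus Q)\cong H_j(\mathbb R^j,\mathbb R^j\setminus\{0\})\cong\mathbb Z/2. \tag{8}$$

The number of negative eigenvalues is constant, so the spaces $E_y$, $y\in U$, form a continuous vector bundle of rank $k$. For $k=0$ put $E_y=\{0\}$. Taylor's formula and a partition of unity give a continuous function $r>0$ on $U$ such that

$$y+z\in V\ \text{ and }\ f(y+z)<0\qquad\text{for } z\in E_y,\ 0<|z|<r(y).$$

Let $E=\{(y,z):y\in U,\ z\in E_y,\ |z|<r(y)\}$. Identify $U$ with the zero section, and put $\iota(y,z)=y+z$. The signs of $f$ show that $\iota(E)$ misses $\partial Q$ and that $\iota^{-1}(Q)=\{p\}$.

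The mod 2 Thom isomorphism [18, Section 5.7] gives

$$H_j(E,E\setminus D)\cong H_d(U,U\setminus D),$$

compatibly with the replacement of $D$ by $\{p\}$. By Step 3, there is a class $\nu\in H_j(E,E\setminus D)$ whose image in $H_j(E,E\setminus\{p\})$ is nonzero.

We check that $\iota_*\nu$ is nonzero in (8). By excision, it suffices to show that $\pi\circ\iota$ has odd local degree at $p$. Let $y(\xi)$ be the point of $K$ with first coordinate $\xi$, and let $\Pi_y$ be the orthogonal projection onto $E_y$. The map

$$(\xi,z)\mapsto\big(y(\xi),\Pi_{y(\xi)}z\big),\qquad z\in E_p,$$

is a chart of $E$ near $p$. In this chart,

$$\pi\circ\iota=D\pi(p)\big(Dy(0)\xi+z\big)+o(|\xi|+|z|).$$

The linear part is invertible by (5), or trivially if $k=0$. So the local degree is $\pm1$.

Let $c$ be the image under $\iota$ of a chain representing $\nu$. Then $c$ represents the nonzero element of (8), and

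$$|c|\subset V,\qquad f\le0\ \text{ on }|c|,\qquad |\partial c|\cap\{f=0\}\subset U\setminus D. \tag{9}$$

*Step 5. The penalized Lagrangian.* Put $F=f+\tau P$. For all sufficiently small $\tau>0$,

$$F>\tfrac34\tau\alpha\ \text{ on } Q,\qquad F>\tau M\ \text{ on }\partial Q, \tag{10}$$

$$F\le\tau M\ \text{ on }|c|,\qquad F\le\tfrac14\tau\alpha\ \text{ on }|\partial c|. \tag{11}$$

The second inequality in (10) holds because $f>0$ on the compact set $\partial Q$. The second in (11) holds because, by (9), $f<0$ on the compact set $|\partial c|\cap\{P\ge\alpha/4\}$. The other two are immediate.

Next we show that, for all sufficiently small $\tau$,

$$\nabla F(x)\ne0\quad\text{whenever } x\in V\text{ and }0<F(x)\le\tau M. \tag{12}$$

Suppose that $x$ is a stationary point of $F$ in this range. There are three cases.

- If $x\notin T$ or $h(x)<a$, then $F=f$ near $x$. This contradicts (6) with $t=0$.
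- If $x\in O_1$ and $h(x)\ge a$, put $t=2\tau(h(x)-a)$, which is at most $t_0$ for small $\tau$. Then $\nabla f(x)+t\nabla h(x)=0$. Since $a>0$, we have $f(x)+th(x)\ge F(x)>0$, again contradicting (6).
- Otherwise $x$ lies in the compact set $(T\setminus O_1)\cap\{h\ge a\}$. This set misses $K$, and hence misses $S$ by Step 1. So $|f|+|\nabla f|$ has a positive lower bound on it, independent of $\tau$. But $|f(x)|\le\tau M$ and $|\nabla f(x)|\le\tau\max|\nabla P|$, which is impossible for small $\tau$.

*Step 6. The deformation.* Choose $\sigma>0$ so that the collar

$$\Gamma=\{x\in\overline V:\operatorname{dist}(x,\partial V)\le2\sigma\}$$

misses $T$, and in (A) also misses $K$. There are constants $\gamma,\delta>0$ and $\theta\in(0,1)$ such that

$$|\nabla f|\ge\gamma f^{\theta}\quad\text{on }\ \Gamma\cap\{0<f\le\delta\}. \tag{13}$$

Indeed, near a zero of $f$ in $\Gamma\setminus K$ the gradient is bounded away from zero. Points of $\Gamma\cap K$ occur only in (B). Near such a point, Łojasiewicz's inequality [12] for the analytic function $f$ gives $|\nabla f|\ge\gamma|f|^\theta$ for some $\gamma>0$ and $\theta\in(0,1)$. Finitely many of these neighborhoods cover $\Gamma\cap\{f=0\}$, and (13) follows.

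Now fix $\tau$ so small that (10)–(12) hold, that $\tau M\le\delta$, and that

$$2(\tau M)^{1-\theta}<(1-\theta)\gamma\sigma. \tag{14}$$

By (12) and a partition of unity, there is a smooth vector field $Y$ on $V$ with $|Y|\le1$ and

$$Y'\nabla F\ge\tfrac12|\nabla F|\quad\text{wherever }\ \tfrac14\tau\alpha\le F\le\tau M.$$

Let $\beta:\mathbb R\to[0,1]$ be Lipschitz, equal to 0 on $(-\infty,\tau\alpha/4]$ and to 1 on $[\tau\alpha/2,\infty)$. Move the points of $|c|$ along the flow of

$$\dot x=-\beta(F(x))\,Y(x).$$

Along these trajectories $F$ does not increase. By (11), the points of $|\partial c|$ stay fixed. A point that moves has $F>\tau\alpha/4$ at all times. It starts in $T$, because $f\le0$ on $|c|$.

To come within distance $\sigma$ of $\partial V$, such a point would have to traverse an arc of length at least $\sigma$ in $\Gamma$. On that arc $F=f\in(0,\tau M]$. Writing $s$ for time, we obtain from (13)

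$$-\frac{d}{ds}f^{1-\theta}=(1-\theta)f^{-\theta}\beta\,Y'\nabla f\ \ge\ \tfrac12(1-\theta)\gamma\beta\ \ge\ \tfrac12(1-\theta)\gamma|\dot x|.$$

Integration along the arc contradicts (14). Hence all the trajectories stay in one compact subset of $V$, and they exist for all positive time.

On the part of this compact set where $\tau\alpha/2\le F\le\tau M$, the norm $|\nabla F|$ is bounded away from zero, by (12). So after some finite time the whole of $|c|$ has moved into $\{F\le\tau\alpha/2\}$.

By (10), this homotopy never meets $\partial Q$, and its final position misses $Q$. It keeps $\partial c$ fixed outside $Q$. Hence $c$ represents zero in (8), contrary to Step 4. This proves (A) and (B). ∎

**Necessity of Compactness.** For polynomial Lagrangians of constant index, the compactness condition is exact.

**Theorem.** *Let $f$ be a polynomial on $\mathbb R^n$. Let $K$ be a connected component of $\{f=0,\ \nabla f=0\}$ along which $f$ has constant index. The following are equivalent.*

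(i) *$K$ is bounded.*

(ii) *Whenever a $C^1$ program on $\mathbb R^n$ and a vector $u^0\ge0$ are such that $\psi(\cdot,u^0)-f$ is constant and every $(y,u^0)$, $y\in K$, is a local solution of (2), condition (3) holds throughout $K$.*

*Proof.* That (i) implies (ii) is part (A). For the converse, take

$$\varphi=f,\qquad g(x)=\lambda-|x|^2,\qquad u^0=0.$$

We show that, for all large $\lambda$, every $(y,0)$ with $y\in K$ is a local solution of the dual. If $K$ is unbounded, it contains infeasible points, and so (ii) fails.

We use three facts from semialgebraic geometry [2]: a polynomial has finitely many critical values, the cell decomposition theorem, and the curve selection lemma.

The set of pairs $(u,v)$ such that $u>0$ and $v$ is a critical value of $f+u|x|^2$ is semialgebraic, and its fibers over $u$ are finite. Over some interval $0<u<u_1$ it is therefore a finite union of graphs of $C^1$ semialgebraic functions $v_1,\dots,v_\ell$. Each derivative $dv_i/du$ has a finite or infinite limit as $u\downarrow0$. Let $\lambda>0$ exceed all the finite limits.

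Suppose that $(y,0)$ is not a local solution for some $y\in K$. Then it is a limit of dual feasible pairs $(x,u)$ with $\psi(x,u)>0$. Those close to $(y,0)$ have $u>0$, because $f$ has finitely many critical values. Hence, for some $i$, the point $(y,0)$ lies in the closure of the semialgebraic set

$$\{(x,u):0<u<u_1,\ \ \nabla f(x)+2ux=0,\ \ f(x)+u|x|^2=v_i(u)>\lambda u\}.$$

Select a $C^1$ semialgebraic curve $(x(s),u(s))$ in this set that tends to $(y,0)$ as $s\downarrow0$. For small $s$ we have $\dot u(s)>0$. Differentiating $f(x)+u|x|^2=v_i(u)$ along the curve, and using stationarity, gives

$$\frac{dv_i}{du}(u(s))=|x(s)|^2.$$

Thus $dv_i/du\to|y|^2$ as $u\downarrow0$, and so $|y|^2<\lambda$. Since also $v_i(u)\to f(y)=0$, we get $v_i(u)/u\to|y|^2<\lambda$. This contradicts $v_i(u)>\lambda u$ along the curve. ∎

**Examples.** The first example shows that the corollary applies to global dual solutions at which the earlier hypotheses fail. The others show what the assumptions are needed for.

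*1. A singular curve of solutions.* On $\mathbb R^3$ put $q=1+8(x_2^2-x_1^2+x_1^4)$ and $s=e^{x_3}$, and take

$$\varphi=(q-1)^2+(s-q)^2-(s-1),\qquad g=1-s.$$

The dual constraints are

$$u=1+2(q-s)\ge0,\qquad (2q-1-s)\nabla q=0.$$

The critical values of $q$ are $1$ and $-1$, and $q=-1$ would force $u<0$. If $q=1$, then $\psi=-(s-1)^2$. If $2q=1+s$, then $\psi=-(s-1)^2/2$. So the dual solutions are the pairs with $u^0=1$ and $x^0$ on the figure eight

$$K=\{x_2^2=x_1^2-x_1^4,\ x_3=0\}.$$

This curve is the set of minimizers of $\psi(\cdot,1)=(q-1)^2+(s-q)^2$, and the corollary applies. No minimizer is isolated, and the Hessian is singular at each of them.

*2. Analyticity cannot be replaced by infinite differentiability.* Let $\varphi\ge0$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes exactly on $[-1,1]$, and let $g=-x$. By weak duality $(1,0)$ solves the dual, but $x^0=1$ is infeasible. Here $K=[-1,1]$ is compact and has index 0, but it has a boundary.

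*3. Compactness cannot be omitted, even for linear programs.* For $\varphi=0$ and $g=-x$, every $(x^0,0)$ solves the dual, and $K=\mathbb R$. The infeasible points form the half-line predicted by (B). In particular, the clause on quadratic programs in [14] must be read in Dorn's sense [6], as asserting that some primal solution exists.

*4. The index condition cannot be omitted.* For $\varphi=x^3$ and $g=-1-x$, the only dual feasible pair is $(0,0)$. Here $K=\{0\}$, and $x^0=0$ is infeasible.

*5. Optimality for the Lagrangian dual is not enough.* Let $\varphi=(x_1^2+x_2^2-1)^2$ and $g=-x_1$. Then $u^0=0$ maximizes $\inf_x\psi(x,u)$ over $u\ge0$. Yet the circle $K$ contains infeasible points. The pairs that improve Wolfe's objective here are saddle points of $\psi(\cdot,u)$ near $(1,0)'$. An argument that follows only the minimizers of the perturbed Lagrangian therefore cannot prove the theorem.

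**Different Constraints.** The proofs of (A) and (B) use the constraints only through (4), together with the existence of a violation function at each point where (3) fails. They therefore apply to a constraint $g(x)\in\mathcal C$, where $\mathcal C\subset\mathbb R^m$ is a closed convex cone and the multipliers range over the dual cone $\mathcal C^*$.

Condition (3) then becomes $g(y)\in\mathcal C$ and ${u^0}'g(y)=0$. If $g(y)\notin\mathcal C$, choose $w\in\mathcal C^*$ with $w'g(y)<0$. If $g(y)\in\mathcal C$ but ${u^0}'g(y)>0$, choose $w=-u^0$. The corollary carries over as well. Equality constraints and semidefinite constraints are included.

Finally, [14] pairs the primal constraints $g(x)\ge0$, $x\ge0$ with the dual

$$\text{Maximize }\psi(x,u)-x'\nabla\psi(x,u)\quad\text{subject to }\nabla\psi(x,u)\ge0,\ \ u\ge0.$$

This is (2) for the enlarged system of constraints, with the multiplier $v=\nabla\psi(x,u)$ of $x\ge0$ eliminated. The theorem applies to it with the Lagrangian $\psi(x,u^0)-{v^0}'x$, where $v^0=\nabla\psi(x^0,u^0)$. No qualification of the dual constraints is required.
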